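# Minimax rates for varying coefficient models with unknown heteroscedasticity and unknown stationary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** In varying coefficient models with dependent data, the error is often an unknown scale function of the regressors multiplied by a linear process. We study how accurately the coefficients and the scale function can be estimated when the regressors are iid and the process is stationary on a lattice. The spectral density is unknown and, subject to an integrability condition, may have zeros, poles and discontinuities. Both functions have known Hölder smoothness above half their dimension, and their overall levels are treated separately. The rates are the classical ones with $n$ replaced by one effective sample size, determined by the spectrum and by the rougher of the two functions. The lower bound holds for Gaussian errors with known covariance. For every admissible spectrum, an estimator that does not know the covariance matches it up to constants, outside a set of sample sizes of arbitrarily small logarithmic density. For moving average time series with a root on the unit circle, the bounds match at all large sample sizes. In that case both functions can be estimated polynomially faster than under independence, and a rough scale function polynomially slows the estimation of the coefficients.

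**Keywords** Effective sample size · Heteroscedasticity · Minimax rate · Non-invertible moving average · Varying coefficient model

## 1 Introduction

Varying coefficient models (VCMs) let the effects of several regressors change with one further covariate while retaining a one-dimensional rate of convergence. Bandyopadhyay and Maity (2018), building on Robinson (2011), studied them with errors $\sigma(X_i,Z_i)e_i$, where $\sigma$ is unknown and $e$ is a linear process. They showed that local polynomial estimators have the classical rate under short-range dependence and can be slower under long-range dependence. Their Remarks 1 and 2 leave two questions open: what can be gained by using the dependence, and how much should one smooth when it is unknown?

Earlier work suggests that the gain is modest. Yang (2001) obtained minimax rates for random design regression with dependent errors; see also Efromovich (1999) and, for heteroscedastic errors, Kulik and Raimondo (2009). These rates are never better than those for independent errors. Xiao et al. (2003) and Linton and Mammen (2008) filter invertible error processes and improve the constant in the asymptotic variance.

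Earlier work also suggests that $\sigma$ is harmless. With independent errors, not knowing it costs nothing asymptotically in linear regression (Carroll 1982; Robinson 1987), and it does not affect the minimax rate for a nonparametric mean (Zhao and Yang 2023). Conversely, the mean affects the rate for the variance only when it is very rough (Wang et al. 2008).

We show that all of this changes when the spectral density has zeros, as it does for the five-point moving average in the simulations of Bandyopadhyay and Maity (2018). Let the coefficients have smoothness $s$, and let $\sigma$ have smoothness $\beta$ in $L$ variables. Put $\gamma=\beta/L$ and $\alpha=\min(s,\gamma)$, and let $\Gamma$ be the covariance matrix of $e$. Define $n^*$ by
$$n^*=\operatorname{tr}\big(\Gamma+(n^*)^{-2\alpha/(2\alpha+1)}I\big)^{-1}.$$
For Gaussian errors, the squared errors for the coefficients and for $\sigma$ cannot be uniformly of smaller order than
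$$(n^*)^{-2s/(2s+1)}\qquad\text{and}\qquad (n^*)^{-2\gamma/(2\gamma+1)}.$$
Apart from the overall levels of the two functions, we attain these rates without knowing $\Gamma$, with $n^*$ replaced by a regularized version. For every admissible spectrum, the two versions have the same order at most sample sizes.

For the five-point moving average with $s=\beta=2$, the optimal squared error for the coefficients is $n^{-4/3}$, $n^{-6/5}$ or $n^{-28/25}$ according as $L=1$, $2$ or $3$. The local linear rate is $n^{-4/5}$. Thus the dependence improves the exponent, and the number of regressors re-enters the rate through the scale function.

Our estimator uses the gradient of the log-determinant of a Hankel matrix of residuals. That criterion was proposed for rank minimization by Fazel et al. (2003). Ostrovskii (2024) uses a related filter, obtained by averaging the shifted rows of a projector, to denoise solutions of unknown recurrences. The final selection step is that of Lepski (1990). The lower bound combines a data-dependent form of the van Trees argument (Gill and Levit 1995) with the random matrix universality theorem of Brailovskaya and van Handel (2024).

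Our setting is narrower than that of Bandyopadhyay and Maity (2018). The regressors are iid and bounded, the sites form a lattice, the errors are stationary and sub-Gaussian, and $\sigma$ is the same at every site. We also require $\alpha>1/2$.

Section 2 describes the model and the estimator. Section 3 states the results, Sect. 4 evaluates them for moving averages, and Sect. 5 contains the proofs.

## 2 Nonparametric varying coefficient model

### 2.1 Model specification

At the $n=\ell^d$ sites of $\{1,\dots,\ell\}^d$ we observe $(Y_i,X_i,Z_i)$, where
$$Y_i=X_i^\top\theta(Z_i)+\sigma(W_i)e_i. \tag{1}$$
Here $X_i=(1,X_{i2},\dots,X_{iL})^\top$ and $W_i=(X_{i2},\dots,X_{iL},Z_i)\in[0,1]^L$. Write $g(w)=x^\top\theta(z)$. Fix $C_0\ge3$ and $q\in(0,1]$.

**(D)** The $W_i$ are iid and independent of the errors. Their density lies between $1/C_0$ and $C_0$.

**(E)** $e_i=\sum_t c_{it}\epsilon_t$, where the $\epsilon_t$ are independent with mean zero, variance one and $E\exp(\epsilon_t^2/C_0)\le2$. The field $e$ is covariance stationary with variance one. Its spectral density $f$, with respect to the uniform probability on the torus, satisfies $\int(f^{1+q}+f^{-q})\le C_0$.

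Condition (E) allows both long memory and non-invertibility. The estimator uses neither $f$ nor the design density.

Adding a multiple of $\sigma$ to $g$ shifts the errors, and multiplying $\sigma$ by a constant rescales them. In general these two changes cannot be detected at the rates below, so we treat them separately. With integrals over $[0,1]^L$, put
$$\mu=\int g,\qquad \sigma_0=\sigma\Big/\int\sigma .$$
We estimate $\sigma_0$, and we let $\hat\mu$ be either the known value of $\mu$ or any estimate of it.

For functions, $\|\cdot\|$ is the Lebesgue $L^2$ norm. For matrices it is the operator norm, and $|\cdot|$ is the Euclidean or Frobenius norm. Unless stated otherwise, positive constants $c,C$ depend only on $(d,L,s,\beta,q,C_0)$.

### 2.2 Estimation

**Approximating spaces.** Fix an integer $p\ge\max(s,\beta)$. Let $\mathcal P_t$ consist of the piecewise polynomials of degree at most $p$ on $2^t$ equal subintervals of $[0,1]$. For $k=2^t$ put
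$$\mathcal U_k=\mathcal P_0^{\otimes(L-1)}\otimes\mathcal P_t+\mathcal P_{\lfloor t/L\rfloor}^{\otimes L}.$$
The first summand approximates $g$, and the second approximates $\sigma$.

**The filter.** Let $\mathcal C$ be a cube of $\nu$ sites, and let $\eta>0$ be a small constant. Put
$$b=\lfloor\eta\nu^{1/d}\rfloor,\quad Q=\{0,\dots,b-1\}^d,\quad m=b^d,\quad T=\{t:t+Q\subset\mathcal C\}.$$
For an array $u$ on $\mathcal C$, let $H=H(u)=(u_{t+j})_{t\in T,j\in Q}$. Given $r>0$, set $\lambda=\nu r$ and define
$$B=(H^\top H+\lambda I)^{-1},\qquad \tau=\operatorname{tr}B,\qquad V_i=\sum_{t+j=i}(HB)_{tj},$$
$$\psi_i=V_i/\tau,\qquad J_i=\tau^{-1}\,\partial V_i/\partial u_i .$$
The quantity $\psi_i$ plays the role of the error made in interpolating $u_i$ from the other sites.

**One update.** Given a current pair $\tilde h=(\tilde g,\tilde\sigma)^\top$, apply the filter to $u_i=\{Y_i-\tilde g(W_i)\}/\tilde\sigma(W_i)$. Write $\operatorname{av}$ for the average over $\mathcal C$. Let $\chi(x)=(1,\eta^{-1}\arctan\eta x)^\top$ and
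$$\Psi_i=\psi_i\chi(u_i),\qquad M=\operatorname{av}\big[\{J_i\chi(u_i)+\psi_i\chi'(u_i)\}(1,u_i)\big].$$
The update $h^+$ with parameters $(\mathcal C,r,k)$ is the coordinatewise least squares fit in $\mathcal U_k$ to the pseudo-responses
$$\tilde h(W_i)+\tilde\sigma(W_i)M^{-1}(\Psi_i-\operatorname{av}\Psi),\qquad i\in\mathcal C. \tag{2}$$
Any step that is undefined returns an arbitrary fixed value.

**The estimator.** Place disjoint cubes $\Lambda_j$ of side $\lfloor\ell/\{2(j+1)^2\}\rfloor$, $0\le j\le\log_2n+2$, along one axis. Let $k_0$ be the least power of two above $\exp\sqrt{\log n}$. For each power of two $K\in[k_0,n]$, proceed as follows.

1. Divide $[0,1]^L$ into $\lfloor n^{1/(4L)}\rfloor^L$ equal cubic cells. Start from the cellwise sample means and standard deviations of the $Y_i$, $i\in\Lambda_0$.
2. For $k=k_0,2k_0,\dots,K$, update with parameters $(\Lambda_{2+\log_2(K/k)},k^{-2\alpha},k)$.
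3. For $t\in\{s,\gamma\}$, let $k_t$ be the largest power of two not exceeding $K^{(2\alpha+1)/(2t+1)}$. Update the output of step 2 with parameters $(\Lambda_1,K^{-2\alpha},k_t)$, and call the result $(G_t,\Sigma_t)$.
4. Put
$$\hat g_K=G_s+\Big(\hat\mu-\int G_s\Big)\frac{\Sigma_s}{\int\Sigma_s},\qquad \hat\sigma_K=\frac{\Sigma_\gamma}{\int\Sigma_\gamma}.$$

Let $\varepsilon_t(K)=K^{-t(2\alpha+1)/(2t+1)}$, and let $C_*$ be a large constant. Define $\hat g$ as $\hat g_K$ for the largest $K$ such that $\|\hat g_K-\hat g_{K'}\|\le2C_*\varepsilon_s(K')$ for all $K'\le K$. Select $\hat\sigma_0$ from the $\hat\sigma_K$ in the same way, using $\varepsilon_\gamma$. Finally, $x^\top\hat\theta(z)$ is the $L^2$ projection of $\hat g$ onto the functions of that form.

## 3 Main results

We use the following smoothness conditions.

**(R1)** Each $\theta_l$ has Hölder norm of order $s>1/2$ at most $C_0$.

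**(R2)** $\sigma\ge1/C_0$, and $\sigma$ has Hölder norm of order $\beta>L/2$ at most $C_0$.

Let $\Gamma_b$ be the covariance matrix of $e$ on a cube of side $b$, and put
$$\mathcal B_b(r)=r(\Gamma_b+rI)^{-1},\qquad \mathcal N_b(r)=\operatorname{tr}\mathcal B_b(r).$$
Since $\mathcal N_b$ is continuous and increasing, the equation
$$k=\mathcal N_b(k^{-2\alpha}) \tag{3}$$
has a unique positive solution $k_b^*$. Define
$$n_b^*=(k_b^*)^{2\alpha+1},\qquad \bar n_\ell=\min_{1\le b\le\ell}n_b^*\exp\{(\ell/b)^{1/3}-1\}.$$
Then $n_\ell^*$ is the effective sample size of Sect. 1, and $\bar n_\ell$ is its regularized version.

**Theorem 1** *Suppose that (D) holds with a uniform design, and that the errors are Gaussian, satisfy (E) and have known covariance. For all large $\ell$ and all estimators $\check g,\check\sigma$,*
$$\sup P\Big\{\min_{a\in\mathbb R}\|\check g-g-a\sigma\|\ge c\,(n_\ell^*)^{-s/(2s+1)}\Big\}\ge c,$$
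$$\sup P\Big\{\|\check\sigma-\sigma_0\|\ge c\,(n_\ell^*)^{-\gamma/(2\gamma+1)}\Big\}\ge c .$$
*The suprema are over $(\theta,\sigma)$ satisfying (R1), (R2) and $\mu=0$.*

**Theorem 2** *Assume (D), (E), (R1) and (R2). The constants $\eta$ and $C_*$ can be chosen, depending only on $(d,L,s,\beta,q,C_0)$, so that the following holds. For every $\kappa>0$ there is a constant $C_\kappa$ such that, for all large $\ell$ and with probability at least $1-\kappa$,*
$$\|\hat\sigma_0-\sigma_0\|\le C_\kappa\,\bar n_\ell^{-\gamma/(2\gamma+1)}$$
*and, whenever $|\hat\mu-\mu|\le1$,*
$$\|\hat g-g-(\hat\mu-\mu)\sigma_0\|\le C_\kappa\big\{\bar n_\ell^{-s/(2s+1)}+|\hat\mu-\mu|^{s/(s-\alpha)}\big\}. \tag{4}$$
*The last term is omitted if $\alpha=s$. In particular, if $\mu$ is known, then $\|\hat\theta-\theta\|\le C_\kappa\bar n_\ell^{-s/(2s+1)}$. These statements are uniform over all models satisfying the assumptions.*

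The next result says when the two theorems match.

**Theorem 3** *Let $f$ satisfy (E).*

*(i) We have $cn\le\bar n_\ell\le n_\ell^*$. For all large $\ell$, also $\bar n_\ell\ge n^*_{\lfloor\ell/\log^4\ell\rfloor}$.*

*(ii) If $\int1/f<\infty$, then $\bar n_\ell\asymp n_\ell^*\asymp n$.*

*(iii) For every $\kappa>0$ there is $c_\kappa>0$ such that*
$$\limsup_{x\to\infty}\frac1{\log x}\sum_{\ell\le x:\ \bar n_\ell<c_\kappa n_\ell^*}\frac1\ell\le\kappa .$$

**Remark 1** The coupling of the two functions has a simple explanation. Since the design is random, the unresolved part of either function adds white noise to the standardized residuals. This noise fills in the zeros of $f$ and limits the information about the other function. Equation (3) makes the noise level consistent with the resolution that it permits.

**Remark 2** If $f$ is bounded, one can achieve $\hat\mu-\mu=O_p(n^{-1/2})$. Integrate the least squares fit of $Y$ on $\mathcal U_k$ with $k\asymp n^{1/(2s)}$. This linear statistic has conditional bias $O_p(n^{-1/2})$ and weights of squared norm $O_p(1/n)$. By (4), the leading effect of estimating $\mu$ is then confined to the single direction $\sigma_0$.

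## 4 Moving average errors

We now evaluate the rates for the error process simulated by Bandyopadhyay and Maity (2018), and for some of its relatives. Constants in this section may depend on $f$.

**Corollary 1** *(a) Let $d=1$ and $f(\omega)\asymp\prod_j|e^{\mathrm i\omega}-e^{\mathrm i\omega_j}|^{2\rho_j}$, with finitely many distinct frequencies, all $\rho_j>-1/2$, and $\rho=\max_j\rho_j>1/2$. Then*
$$\bar n_\ell\asymp n_\ell^*\asymp n^{\rho(2\alpha+1)/(\rho+\alpha)}.$$

*(b) In any dimension, let $e_i$ be the normalized sum of the innovations over the cube of side five centered at $i$. Then*
$$\bar n_\ell\asymp n_\ell^*\asymp(n\log^{d-1}n)^{(2\alpha+1)/(\alpha+1)}.$$

Part (a) covers every finite-order moving average with a root on the unit circle. For the five-point average with $d=1$ and $s=\beta=2$, the minimax squared errors have the following orders.

| $L$ | $\theta$, independent errors | $\theta$, moving average | $\sigma_0$, independent errors | $\sigma_0$, moving average |
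|---|---|---|---|---|
| 1 | $n^{-4/5}$ | $n^{-4/3}$ | $n^{-4/5}$ | $n^{-4/3}$ |
| 2 | $n^{-4/5}$ | $n^{-6/5}$ | $n^{-2/3}$ | $n^{-1}$ |
| 3 | $n^{-4/5}$ | $n^{-28/25}$ | $n^{-4/7}$ | $n^{-4/5}$ |

The entries for $\theta$ assume that $\mu$ is known. By Remark 2, they also hold for unknown $\mu$ under the loss of Theorem 1. If $\sigma$ is known to be constant, we may take $\beta=2L$ and attain $n^{-4/3}$ for every $L$. The deterioration down the table is therefore caused by the heteroscedasticity.

## 5 Proof of Theorems

### 5.1 Supporting lemmas

Choose an orthonormal basis of $L^2[0,1]$ adapted to the nested spaces $\mathcal P_t$. Both summands of $\mathcal U_k$ are spanned by subsets of the resulting tensor basis. For each summand, the squares of the basis functions sum to at most $Ck$. Together with Taylor's theorem, this gives
$$\|y\|_\infty^2\le Ck\|y\|^2\ \ (y\in\mathcal U_k),\qquad \operatorname{dist}_\infty(g,\mathcal U_k)\le Ck^{-s},\qquad \operatorname{dist}_\infty(\sigma,\mathcal U_k)\le Ck^{-\gamma}. \tag{5}$$

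**Lemma 1** *Assume (E).*

*(a) The diagonal entries of $\mathcal B_b(r)$ lie between $r/(1+r)$ and $\int r/(f+r)\le C_0r^q$. Hence $n_b^*\ge cb^d$ and $k_b^*\le Cb^{d/(1+2\alpha q)}$.*

*(b) $\|\Gamma_b\|\le Cb^{d/(1+q)}$ and $\|\Gamma_b\circ\mathcal B_b(r)\|\le Cr^{q^2/(1+q)}$, where $\circ$ is the entrywise product.*

*(c) There is an event $\Omega$ of probability at least $1-Cn^{-c}$ on which $\max_i|e_i|\le\log n$ and, in every $\Lambda_j$,*
$$|\operatorname{av}e_i|+|\operatorname{av}e_i^2-1|\le n^{-c},\qquad \operatorname{av}e_i^4\le C.$$

*Proof* (a) A positive definite matrix $A$ satisfies $1/A_{ii}\le(A^{-1})_{ii}=\sup_y y_i^2/y^\top Ay$. If $\hat y$ is the Fourier transform of $y$, then
$$y_i^2\le\int|\hat y|^2(f+r)\int(f+r)^{-1}.$$
Also $r/(f+r)\le(r/f)^q$. The remaining claims follow by inserting these bounds in (3).

(b) Splitting $f$ at height $t$ writes $\Gamma_b$ as a sum of two positive semidefinite matrices. One has norm at most $t$, and the other has diagonal at most $C_0t^{-q}$. Thus $\|\Gamma_b\|\le t+C_0b^dt^{-q}$. Schur's inequality states that $\|A\circ A'\|\le\max_iA_{ii}\|A'\|$ for $A\ge0$. It gives $\|\Gamma_b\circ\mathcal B_b(r)\|\le C_0(r^qt+t^{-q})$. Now optimize over $t$.

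(c) Let $S=\sum_{i\in\Lambda_j}e_i^l$ with $l\in\{1,2,4\}$, and let $S^{(t)}$ be $S$ with $\epsilon_t$ set to zero. Expand about the errors with $\epsilon_t$ removed, which are independent of $\epsilon_t$. Since all moments are bounded,
$$\{E(S-S^{(t)})^2\}^{1/2}\le l\Big\{E\Big(\sum_ic_{it}e_i^{l-1}\Big)^2\Big\}^{1/2}+C\sum_ic_{it}^2 .$$
If $\Lambda_j$ has $\nu$ sites, the matrix $(c_{it})_{i\in\Lambda_j,\,t}$ has squared norm at most $C\nu^{1/(1+q)}$ by (b). The Efron–Stein inequality gives $\operatorname{var}S\le C\nu^{1+1/(1+q)}$. Since $\nu\ge cn/\log^{2d}n$, Chebyshev's inequality and a union bound control the averages. The maximum is controlled because the $e_i$ are uniformly sub-Gaussian. □

The next lemma is deterministic. Part (c) is what allows the window to occupy a fixed fraction of the cube. Write $\partial_j=\partial/\partial u_j$ and $F=V/\sqrt\tau$.

**Lemma 2** *For every array $u$ and every $\eta\le1/8$ with $b\ge1$:*

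*(a) $|F|^2\le m$ and $\sum_i\psi_i^2\le\sum_i\psi_iu_i$;*

*(b) $|\partial_j\log\tau|\le2\lambda^{-1/2}$, $|\partial_jF|\le3(m/\lambda)^{1/2}$ and $|\partial_jJ_i|\le12\lambda^{-1/2}$;*

*(c) $|J_i|\le1$ and $\operatorname{av}(1-J_i)\le14d\eta$.*

*Proof* Let $D_i=\partial_iH$ and $P=HBH^\top$. Then $V_i=\langle D_i,HB\rangle$, $\|D_i\|\le1$ and $0\le P\le I$. Moreover,
$$\|HB\|^2\le1/\lambda,\qquad |HB|^2\le\tau,\qquad |B|^2\le\tau/\lambda .$$
The linear map $u\mapsto H(u)$, and hence its adjoint, has Euclidean operator norm at most $\sqrt m$.

(a) Let $z_1,\dots,z_m$ be the eigenvalues of $H^\top H$. Chebyshev's inequality for oppositely ordered sequences gives
$$|V|^2\le m\sum_l\frac{z_l}{(z_l+\lambda)^2}\le\tau\sum_l\frac{z_l}{z_l+\lambda}=\tau\sum_iV_iu_i .$$
Both claims follow.

(b) Put $A_j=B^{1/2}H^\top D_jB^{1/2}$, so that $\|A_j\|\le\lambda^{-1/2}$. We have
$$\partial_jB=-B^{1/2}(A_j+A_j^\top)B^{1/2},\qquad \partial_j(HB)=(I-P)D_jB-HBD_j^\top HB .$$
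Hence $\pm\partial_jB\le2\lambda^{-1/2}B$, $|\partial_j(HB)|\le2(\tau/\lambda)^{1/2}$ and $\|\partial_jP\|\le4\lambda^{-1/2}$. This gives the first two bounds. Next,
$$\partial_iV_i=\operatorname{tr}\{D_i^\top(I-P)D_iB\}-\operatorname{tr}(D_i^\top HBD_i^\top HB). \tag{6}$$
Differentiating (6) gives $|\partial_j\partial_iV_i|\le10\tau\lambda^{-1/2}$, and the third bound follows.

(c) Let $\tau_i=\operatorname{tr}(D_i^\top D_iB)\le\tau$ and $R_i=|A_i|^2=\operatorname{tr}(PD_iBD_i^\top)\le\tau_i$. The right side of (6) equals $\tau_i-R_i-\operatorname{tr}A_i^2$, which lies in $[\tau_i-2R_i,\tau_i]$. Thus $|J_i|\le1$.

Let $T_0=\{t:t+Q-Q\subset T\}$, and let $I_0$ be the coordinate projection onto $T_0$. Call $i$ interior if $i-Q\subset T_0$. At most $4d\eta\nu$ sites are not interior. Interior sites satisfy $\tau_i=\tau$ and $(I-I_0)D_i=0$.

Put $\mathcal K=\sum_iD_iBD_i^\top$. For $t\in T_0$ and $j'\in Q$,
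$$(\mathcal KH)_{tj'}=\sum_{j,l\in Q}B_{jl}\,u_{t+j'+j-l}=V_{t+j'} .$$
Therefore
$$\operatorname{tr}(PI_0\mathcal K)=\langle HB,I_0H(V)\rangle\le\sqrt{\tau m}\,|V|\le m\tau .$$
Each non-interior site contributes at most $\tau$ to $\operatorname{tr}\{P(I-I_0)\mathcal K\}$. Hence $\sum_iR_i\le(m+4d\eta\nu)\tau$, and
$$\sum_i(1-J_i)\le4d\eta\nu+2\sum_iR_i/\tau\le14d\eta\nu.\qquad\square$$

The following is a discrete version of the familiar variance bound for Skorokhod integrals. Let $E_i$ denote integration over $W_i$ alone.

**Lemma 3** *Let the $W_i$ be independent, let $\zeta_i$ be a centered vector function of $W_i$, and let $y_i$ be a scalar function of all the variables. Then*
$$E\Big|\sum_i\zeta_iE_iy_i\Big|^2\le\sum_iE|\zeta_i|^2\Big\{Ey_i^2+\sum_jE(y_i-E_jy_i)^2\Big\}.$$

*Proof* Put $\bar y_i=E_iy_i$. For $i\ne j$, centering gives
$$E\langle\zeta_i,\zeta_j\rangle\bar y_i\bar y_j=E\big\langle\zeta_i(\bar y_i-E_j\bar y_i),\ \zeta_j(\bar y_j-E_i\bar y_j)\big\rangle .$$
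Bound the inner product by half the sum of the squared norms. Then use the independence of $\zeta_i$ and $\bar y_i-E_j\bar y_i$, together with Jensen's inequality for $E_i$. The diagonal terms are handled by the same two facts. □

Write $h=(g,\sigma)^\top$ and, for $a\in\mathbb R^2$, $h_a=(g+a_1\sigma,a_2\sigma)^\top$. Let $\Pi$ denote least squares projection onto $\mathcal U_k$ at the design points in $\mathcal C$.

**Lemma 4** *Assume the conditions of Theorem 2, let $\eta$ be a sufficiently small constant, and fix $C_1$. Let $\mathcal C$ be one of the $\Lambda_j$, and let $k\le\nu/\log^2n$ and $0<\varepsilon^2\le r\le1/\log n$. Let $\tilde h$ depend only on the errors and on the regressors outside $\mathcal C$. Put*
$$\Xi=k\{r/\mathcal N_b(r)+r^2\}/\varepsilon^2 .$$
*For large $n$, the following holds outside an event of probability $C\Xi^{1/4}+Cn^{-c}$. If, for some $a$,*
$$\|\tilde h-h_a\|^2\le C_1r,\qquad \|\tilde h-h_a\|_\infty^2\le\frac{\nu r}{\log^3n},\qquad \|\tilde h-h\|_\infty\le\frac1{\log n}, \tag{7}$$
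*then there is $a^+$ with $|a^+-a|\le C\sqrt r$ such that*
$$\|h^+-\Pi h_{a^+}\|\le\varepsilon,\qquad \|\Pi g-g\|\le Ck^{-s},\qquad \|\Pi\sigma-\sigma\|\le Ck^{-\gamma}. \tag{8}$$
*Constants may depend on $C_1$, except for $\eta$ and those in (8).*

*Proof* In Steps 1–4, condition on the errors and on the regressors outside $\mathcal C$, and suppose that $\Omega$ and (7) hold.

*Step 1: centering.* Choose $a^+$ so that $\delta=h_{a^+}-\tilde h$ satisfies $E\{\delta(W)/\tilde\sigma(W)\}=0$. Then $|a^+-a|\le C\sqrt r$. Put
$$e_i^\circ=(e_i-a_1^+)/a_2^+,\qquad v_i=(1,e_i^\circ)^\top,\qquad \Delta_i=v_i^\top\delta(W_i)/\tilde\sigma(W_i).$$
Then $u_i=e_i^\circ+\Delta_i$. The $\Delta_i$ are independent and centered, and
$$E\Delta_i^2\le Cr|v_i|^2,\qquad |\Delta_i|\le\sqrt\lambda,\qquad \operatorname{av}|v_i|^4\le C.$$
Also $c\le m/(|u|^2+\lambda)\le\tau\le m/\lambda\le1/r$.

Let $\varphi$ be the vector of an orthonormal basis of $\mathcal U_k$ under the design law. By (5), $|\varphi|^2\le Ck$. The matrix Chernoff inequality (Tropp 2015, Theorem 5.1.1) gives $\operatorname{av}\varphi(W_i)\varphi(W_i)^\top\ge I/2$, except with probability $Cke^{-c\nu/k}$. On this event $\|\Pi y\|\le C\|y\|_\infty$ for every $y$. By (5), the last two bounds in (8) follow.

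*Step 2: the matrix $M$.* We have $|u_i-e_i|\le C(1+|e_i|)/\log n$. Hence $\operatorname{av}(1,u_i)^\top(1,u_i)=I+o(1)$ and $\operatorname{av}u_i^4\le C$. Lemma 2(a) gives $\operatorname{av}\psi_i^2\le\operatorname{av}u_i^2$. Note that
$$|\chi(x)-(1,x)^\top|\le\eta x^2,\qquad |\chi'(x)-(0,1)^\top|\le\eta|x|.$$
By Lemma 2(c) and the Cauchy–Schwarz inequality,
$$M=I+\begin{pmatrix}0&0\\ \operatorname{av}\psi_i&\operatorname{av}\psi_iu_i\end{pmatrix}+O(\sqrt\eta)+o(1),$$
where the implied constant does not depend on $\eta$ or $C_1$. Since $\operatorname{av}\psi_iu_i\ge(\operatorname{av}\psi_i)^2$, the symmetric part of the first two terms is at least $3I/4$. Fix $\eta$ so small that $\|M^{-1}\|\le2$ for large $n$.

*Step 3: expansion.* Put $\varsigma=(\nu\tau)^{-1/2}+r$, and note that $\varsigma\ge(r/\nu)^{1/2}$. Write $U\preceq U'$ if $|U|\le\xi U'$ for a nonnegative variable $\xi$ with $E\xi\le C$. Let
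$$\bar F_i=E_iF_i,\qquad F_i^*=(E_iF_i^2)^{1/2},\qquad \bar J_i=E_iJ_i,\qquad t_i^2=\Delta_i^2+E\Delta_i^2 .$$

Replace $W_i$ by an independent copy to obtain $u'$, and put $y=u_i-u_i'$, so that $|y|\le2\sqrt\lambda$. Integrate $\partial_iV_i=\tau J_i$ from $u'$ to $u$. By Lemma 2(b),
$$\psi_i=\tau^{-1/2}F_i(u')\{1+O(|y|/\sqrt\lambda)\}+y\{J_i+O(|y|/\sqrt\lambda)\}.$$
Now average over the copy. The averages of $y$ and $y^2$ are $\Delta_i$ and $t_i^2$, and $|J_i-\bar J_i|\le Ct_i/\sqrt\lambda$. Therefore
$$\psi_i=\tau^{-1/2}\bar F_i+\bar J_i\Delta_i+O\big(\lambda^{-1/2}\{t_i^2+\tau^{-1/2}t_iF_i^*\}\big). \tag{9}$$

The variable $F_i^*$ is independent of $W_i$, and $E\operatorname{av}(F_i^*)^2\le1$. It follows that
$$\operatorname{av}t_i^2\preceq r,\qquad \operatorname{av}t_iF_i^*\preceq\sqrt r,\qquad \operatorname{av}\Delta_i^2F_i^*\preceq r.$$
Thus the average absolute remainder in (9) is $\preceq\varsigma$. Since $\chi$, $\chi'$ and $\chi''$ are bounded,
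$$\Psi_i=\tau^{-1/2}\bar F_i\chi(e_i^\circ)+\Delta_i\omega_i+\mathrm{rem}_i,\qquad \operatorname{av}|\mathrm{rem}_i|\preceq\varsigma, \tag{10}$$
where $\omega_i=\bar J_i\chi(e_i^\circ)+\tau^{-1/2}\bar F_i\chi'(e_i^\circ)$.

Let $M_0=\operatorname{av}\omega_iv_i^\top$. The map $x\mapsto\chi(x)(1,x)$ is Lipschitz, and $x\mapsto\chi'(x)(1,x)$ is bounded and Lipschitz. Hence
$$|M-M_0|\le C\operatorname{av}\big\{|v_i||J_i-\bar J_i|+|\Delta_i|(1+F_i^*)+|\psi_i-\tau^{-1/2}\bar F_i|\big\}\preceq\nu^{-1/2}+\sqrt r+\varsigma .$$
In particular, $\sqrt r\,|M-M_0|\preceq\varsigma$.

*Step 4: the fit.* Let $\phi_i=\tilde\sigma(W_i)\varphi(W_i)-E(\tilde\sigma\varphi)$ and $\Upsilon=E(\delta\varphi^\top)$. Then $|\phi_i|^2\le Ck$, $|\Upsilon|\le C\sqrt r$ and $E(\Delta_i\phi_i^\top)=v_i^\top\Upsilon$. Put $\phi_i^\Delta=\Delta_i\phi_i-E(\Delta_i\phi_i)$. By (10),
$$\operatorname{av}\Psi_i\phi_i^\top-M_0\Upsilon=\tau^{-1/2}\operatorname{av}\bar F_i\zeta_i+\operatorname{av}\bar J_i\tilde\zeta_i+\operatorname{av}\mathrm{rem}_i\phi_i^\top, \tag{11}$$
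where
$$\zeta_i=\chi(e_i^\circ)\phi_i^\top+\chi'(e_i^\circ)(\phi_i^\Delta)^\top,\qquad \tilde\zeta_i=\chi(e_i^\circ)(\phi_i^\Delta)^\top .$$
These are centered functions of $W_i$, with $E|\zeta_i|^2\le Ck$ and $E|\tilde\zeta_i|^2\le Ckr|v_i|^2$.

We apply Lemma 3, using Lemma 2 and $\sum_jE\Delta_j^2\le C\lambda$. For $y=F$, the braces in Lemma 3 sum to at most $Cm$. For $y=J$, each brace is at most $C$. So every term on the right of (11) is $\preceq\sqrt k\,\varsigma$.

Next, $|\operatorname{av}\Psi|\le C\tau^{-1/2}$ and $\operatorname{av}\phi_i\preceq(k/\nu)^{1/2}$. Also $\operatorname{av}\delta(W_i)\varphi(W_i)^\top-\Upsilon\preceq(kr/\nu)^{1/2}$. Combining these bounds with Steps 2 and 3 gives
$$M^{-1}\operatorname{av}\{(\Psi_i-\operatorname{av}\Psi)\phi_i^\top\}-\operatorname{av}\delta(W_i)\varphi(W_i)^\top\preceq\sqrt k\,\varsigma .$$
By (2), the left side multiplied by the inverse Gram matrix is the coefficient matrix of $h^+-\Pi h_{a^+}$. On the event of Step 1, therefore,
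$$\|h^+-\Pi h_{a^+}\|\preceq\sqrt k\,\varsigma. \tag{12}$$

*Step 5: the size of $\tau$.* Write $\mathcal B=\mathcal B_b(r)$ and $\mathcal N=\mathcal N_b(r)$, and let $u^\circ=e/a_2^++\Delta$. By the Cauchy–Schwarz inequality,
$$\mathcal N^2\le\tau(u^\circ)\{|H(u^\circ)\mathcal B|^2+\lambda|\mathcal B|^2\}.$$
Unconditionally, $E|H(e)\mathcal B|^2\le\nu\operatorname{tr}(\mathcal B\Gamma_b\mathcal B)\le\lambda\mathcal N$. Conditionally, $E|H(\Delta)\mathcal B|^2\le|\mathcal B|^2\sum_iE\Delta_i^2\le C\lambda\mathcal N$. Thus the expectation of $1/\{\lambda\tau(u^\circ)\}$, restricted to $\Omega$ and (7), is at most $C/\mathcal N$.

The matrix $H(u)-H(u^\circ)$ has rank at most one. By interlacing of singular values, $\lambda\tau(u)\ge\lambda\tau(u^\circ)-1$.

We may assume $\Xi\le1$. Since $\mathcal N\ge1/\Xi$, Markov's inequality gives $\lambda\tau\ge\Xi^{1/2}\mathcal N$, except with probability $C\Xi^{1/2}$. In that case $\sqrt k\,\varsigma\le2\Xi^{1/4}\varepsilon$. Applying Markov's inequality to (12) completes the proof. □

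### 5.2 Proof of Theorem 1

Write $\Gamma=\Gamma_\ell$, $n^*=n_\ell^*$, $r=(k_\ell^*)^{-2\alpha}$ and $\mathcal B=\mathcal B_\ell(r)$. Then $\operatorname{tr}\mathcal B=k_\ell^*=rn^*$. By Lemma 1, $n^*\ge cn$ and $r\le Cn^{-c}$.

*Step 1: the prior.* We use smooth bumps $\varphi_j$ with integral zero and disjoint supports, of two kinds. A family of $k$ *mean bumps* depends only on $z$, with widths of order $1/k$ and heights $ck^{-s}$. A family of $k$ *scale bumps* lives on cubes of volume of order $1/k$, with heights $ck^{-\gamma}$. Put
$$g=\sum_{\text{mean}}\vartheta_j\varphi_j,\qquad 1/\sigma=1-\sum_{\text{scale}}\vartheta_j\varphi_j .$$

In $\{z<1/2\}$ place a *target* family for the function being estimated. Its size is $k_1\asymp(n^*)^{1/(2t+1)}$, where $t=s$ or $\gamma$ accordingly. In $\{z>1/2\}$ place a *nuisance* family of size $k\in[10k_\ell^*,Ck_\ell^*]$. It consists of mean bumps if $\alpha=s$, and of scale bumps otherwise. Every bump has $\|\varphi_j\|^2\asymp1/n^*$.

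Let the $\vartheta_j$ be iid with density $\pi(x)\propto(1-x^2)^4$ on $[-1,1]$. If the constant in the heights is small, then (R1) and (R2) hold, $\mu=0$ and $1/2\le\sigma\le2$.

Define a column $x_j\in\mathbb R^n$ with entries $\varphi_j(W_i)$ for a mean bump and $Y_i\varphi_j(W_i)$ for a scale bump. These columns are functions of the data. Since the supports are disjoint,
$$e=Y-\sum_j\vartheta_jx_j. \tag{13}$$
Let $A$ be the $n\times k$ matrix of nuisance columns.

*Step 2: the nuisance fills in the spectrum.* We claim that, for large $n$, the event
$$\mathcal A=\big\{\Gamma+AA^\top\ge c(\Gamma+rI),\quad r\operatorname{diag}(1+Y_i^2)\le C(\Gamma+rI)\big\}$$
has probability at least $4/5$.

First we show that
$$E\|\mathcal B^{1/2}\operatorname{diag}(e_i^2-1)\mathcal B^{1/2}\|\to0. \tag{14}$$
Let $\tilde e$ be an independent copy of $e$. By Jensen's inequality and a rotation of $(e,\tilde e)$, the expectation is at most $2E\|U\|$, where $U=\mathcal B^{1/2}\operatorname{diag}(e_i\tilde e_i)\mathcal B^{1/2}$. Given $\tilde e$, this is a centered symmetric Gaussian matrix with
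$$E(U^2\mid\tilde e)=\mathcal B^{1/2}\operatorname{diag}(\tilde e)(\Gamma\circ\mathcal B)\operatorname{diag}(\tilde e)\mathcal B^{1/2}.$$
Any such matrix satisfies $E\|U\|\le\{2\|EU^2\|\log2n\}^{1/2}$ (Tropp 2015, Theorem 4.1.1). Hence $E\|U\|\le C\|\Gamma\circ\mathcal B\|^{1/2}\log n$, and (14) follows from Lemma 1(b). Since $1+Y_i^2\asymp1+e_i^2$, the second requirement in $\mathcal A$ holds with probability tending to one.

Now condition on $(e,\vartheta)$. The rows of $A$ are independent and equal $m_i\zeta(W_i)^\top$. For mean bumps, $m_i=1$ and $\zeta_j=\varphi_j$. For scale bumps, $m_i=e_i$ and $\zeta_j=\varphi_j/(1-\vartheta_j\varphi_j)$. In both cases
$$|\zeta|^2\le Cr,\qquad |E\zeta|^2\le Cr^2/k,\qquad c(r/k)I\le\operatorname{cov}\zeta\le C(r/k)I .$$

Put $\mathbf A=(\Gamma+rI)^{-1/2}A$. Its conditional mean is zero for mean bumps. For scale bumps, the squared norm of that mean is at most $C(e^\top\Gamma^{-1}e)r^2/k=O_p(r)$, so it is negligible.

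Let $\Theta=\mathcal B^{1/2}\operatorname{diag}(m_i)$. By (14) and Markov's inequality, with probability at least $0.9-o(1)$,
$$\|\Theta\Theta^\top-\mathcal B\|\le1/4,\qquad |\Theta|^2\le k,\qquad \max_i|m_i|\le\log n .$$
Assume these bounds. It suffices to bound from below the least singular value of
$$\mathcal M=[(I-\mathcal B)^{1/2},\ \mathbf A-E\mathbf A],$$
because $I-\mathcal B+\mathbf A\mathbf A^\top=(\Gamma+rI)^{-1/2}(\Gamma+AA^\top)(\Gamma+rI)^{-1/2}$.

Consider first the Gaussian matrix with the same mean and covariance as $\mathcal M$. Its second block is $r^{-1/2}\Theta\mathbf G(\operatorname{cov}\zeta)^{1/2}$, where $\mathbf G$ is $n\times k$ with iid standard normal entries. Split $y=y_0+y_1$ orthogonally, with $y_0$ in the spectral subspace where $\mathcal B\ge1/2$. This subspace has dimension at most $k/5$, and $|\Theta^\top y_0|\ge|y_0|/2$.

A standard Gaussian $k\times k'$ matrix with $k'\le k$ has expected least singular value at least $\sqrt k-\sqrt{k'}$ (Davidson and Szarek 2001). Chevet's inequality gives $E\|\Theta\mathbf G\|\le|\Theta|+\sqrt k\|\Theta\|$. By Gaussian concentration, with probability tending to one and for all $y$,
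$$k^{-1/2}|\mathbf G^\top\Theta^\top y|\ge|y_0|/4-4|y_1| .$$
Since also $y^\top(I-\mathcal B)y\ge|y_1|^2/2$, the Gaussian version of $\mathcal M$ has least singular value at least $c$.

We transfer this bound by Theorem 2.6 of Brailovskaya and van Handel (2024), which states the following. Let $U=U_0+\sum_iU_i$ be a symmetric $D\times D$ matrix, with $U_0$ fixed and the $U_i$ independent, symmetric and centered, with $\|U_i\|\le R_0$. Put
$$v^2=\|E(U-U_0)^2\|,\qquad v_*^2=\sup_{|y|=|y'|=1}E\{y^\top(U-U_0)y'\}^2 .$$
Then, with probability at least $1-De^{-x}$, the spectra of $U$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance
$$C\big(v_*x^{1/2}+R_0^{1/3}v^{2/3}x^{2/3}+R_0x\big).$$

Apply this to
$$U=\begin{pmatrix}I&\mathcal M\\ \mathcal M^\top&-I\end{pmatrix},$$
with one summand for each site. Here $v\le C$, $v_*^2\le C/k$ and, by Lemma 1(a), $R_0\le Cr^{q/2}\log n$. With $x=3\log n$, the distance tends to zero. The negative eigenvalues of $U$ are at most $-1$, and its least positive eigenvalue is $\{1+\lambda_{\min}(\mathcal M\mathcal M^\top)\}^{1/2}$. This proves the claim.

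*Step 3: integration by parts.* Fix a target coordinate, say $\vartheta_1$, and put $R=(\Gamma+AA^\top)^{-1}$. Define a direction $\mathbf v$ in parameter space as follows. Outside $\mathcal A$ it is zero. On $\mathcal A$, its first coordinate is $1$, its other target coordinates are $0$, and its nuisance part is $-A^\top Rx_1$. This direction depends only on the data.

Let $\mathfrak p$ be the posterior density of $\vartheta$. It is proportional to
$$\exp(-e^\top\Gamma^{-1}e/2)\prod_i\sigma(W_i)^{-1}\prod_j\pi(\vartheta_j),$$
with $e$ given by (13). It vanishes, with its gradient, on the boundary of the parameter cube. Integration by parts gives, for any estimator $\check\vartheta_1$ with values in $[-1,1]$,
$$E\{(\check\vartheta_1-\vartheta_1)\partial_{\mathbf v}\log\mathfrak p\}=P(\mathcal A),\qquad E(\partial_{\mathbf v}\log\mathfrak p)^2=-E\partial_{\mathbf v}^2\log\mathfrak p. \tag{15}$$
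On $\mathcal A$ we have $\sum_j\mathbf v_jx_j=\Gamma Rx_1$. Consequently,
$$-\partial_{\mathbf v}^2\log\mathfrak p\le1_{\mathcal A}\,x_1^\top Rx_1+\sum_j\mathcal D_j\mathbf v_j^2,\qquad \mathcal D_j=-(\log\pi)''(\vartheta_j)+4\sum_i\varphi_j(W_i)^2. \tag{16}$$
Here $\mathcal D_j\ge0$, and $E\mathcal D_j\le C$ because $n\le Cn^*$.

Let $\mathcal G$ be generated by $e$, $\vartheta$ and the variables $W_i1\{Z_i>1/2\}$. The matrix $A$ and the nuisance $\mathcal D_j$ are $\mathcal G$-measurable. Given $\mathcal G$, the entries of $x_1$ are independent, with variances $O((1+e_i^2)/n^*)$ and means $O(|e_i|/n^*)$. Every $y\in\mathbb R^n$ satisfies $yy^\top\le n\operatorname{diag}(y_i^2)$, so
$$E(x_1x_1^\top\mid\mathcal G)\le(C/n^*)\operatorname{diag}(1+e_i^2).$$
The first term in (16) therefore has expectation at most $(C/n^*)\operatorname{tr}(\Gamma+rI)^{-1}=C$.

The event $\mathcal A$ is contained in the $\mathcal G$-measurable event $\{r\operatorname{diag}(1+e_i^2)\le CR^{-1}\}$. For a nuisance index $j$, it follows that
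$$E(\mathbf v_j^2\mid\mathcal G)\le\frac C{rn^*}\,x_j^\top Rx_j\le\frac Ck .$$
Hence the right side of (16) has expectation at most $C$. By (15) and the Cauchy–Schwarz inequality, $E(\check\vartheta_1-\vartheta_1)^2\ge c$.

*Step 4: conclusion.* The same bound holds for every target coordinate. Since these coordinates are bounded, $\sum_{\text{target}}(\check\vartheta_j-\vartheta_j)^2\ge ck_1$ with probability at least $c$.

To treat $g$, take $\check\vartheta_j=\langle\check g,\varphi_j\rangle/\|\varphi_j\|^2$, truncated to $[-1,1]$. The target bumps are orthogonal to $\sigma$, which equals one on their supports. Thus the squared loss is at least $ck_1/n^*$ with probability at least $c$.

To treat $\sigma_0$, let $\check\vartheta$ be a parameter whose $\sigma_0$ is nearest to $\check\sigma$. In our family $\int1/\sigma=1$, so $1/\sigma=\sigma_0^{-1}/\int\sigma_0^{-1}$ is a Lipschitz function of $\sigma_0$ in $L^2$. The same bound follows. Finally, $k_1/n^*\asymp(n^*)^{-2t/(2t+1)}$. □

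### 5.3 Proof of Theorem 2

*The starting value.* Condition on errors in $\Omega$. For a cell $\mathcal I$ and $l=0,1,2$, consider
$$\{|\Lambda_0|P(W\in\mathcal I)\}^{-1}\sum_{i\in\Lambda_0}1\{W_i\in\mathcal I\}Y_i^l .$$
Its variance is $O(n^{-3/4})$. Its mean is within $Cn^{-c}$ of $1$, $g(w)$ or $g(w)^2+\sigma(w)^2$, respectively, for every $w\in\mathcal I$. Apply Chebyshev's inequality at level $n^{-1/8}$ and sum over the cells. This gives $\|\tilde h-h\|_\infty\le Cn^{-c}$ with probability $1-o(1)$.

*The iteration.* Put $\bar k=\bar n_\ell^{1/(2\alpha+1)}$, and fix $K\le\bar k$. By Lemma 1(a), $\bar n_\ell\ge cn$ and $K\le Cn^{1-c}$. At the update of dimension $k$, apply Lemma 4 with $\varepsilon=k^{-\alpha}$. If it succeeds, (5) and (8) give
$$\|h^+-h_{a^+}\|\le C_2k^{-\alpha},\qquad \|h^+-h_{a^+}\|_\infty\le Ck^{1/2-\alpha},$$
where $C_2$ does not depend on $C_1$. The total displacement of $a$ from $(0,1)$ is $O(k_0^{-\alpha})$. Take $C_1=4^\alpha C_2^2$. Because $\alpha>1/2$, condition (7) then holds for the next update, including those in step 3 of the estimator. It holds for the first update by the preceding paragraph.

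For the update with $k=2^{-j}K$, we have $\Xi=k/\mathcal N_b(k^{-2\alpha})+k^{1-2\alpha}$ and $b\ge c\ell/(j+3)^2$. Monotonicity of $\mathcal N_b$ and the definition of $\bar n_\ell$ give
$$\min\{1,k/\mathcal N_b(k^{-2\alpha})\}\le k/k_b^*\le2^{-j}(K/\bar k)\exp\{C(j+3)^{2/3}\}.$$
In step 3 take $\varepsilon=\varepsilon_t(K)$, which is at most $K^{-\alpha}$. Then
$$\Xi\le K/\mathcal N_b(K^{-2\alpha})+K^{1-2\alpha},\qquad b\asymp\ell .$$
Summing over the updates, the probability that one of them fails is at most $C(K/\bar k)^{1/4}+o(1/\log n)$.

Now sum over $K$. For a small $c_\kappa>0$, all candidates $K\le c_\kappa\bar k$ succeed simultaneously with probability at least $1-\kappa$. We work on this event.

*Normalization.* By (8),
$$(G_s,\Sigma_s)=(g+a_1^+\Pi\sigma,\ a_2^+\Pi\sigma)+O(\varepsilon_s(K)),$$
and $\int\Pi\sigma\ge c$. For $|\hat\mu-\mu|\le1$ it follows that
$$\hat g_K=g+(\hat\mu-\mu)\frac{\Pi\sigma}{\int\Pi\sigma}+O(\varepsilon_s(K)).$$
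Moreover, $\|\Pi\sigma-\sigma\|\le C\varepsilon_s(K)^{\alpha/s}$. Put $\varepsilon_0=|\hat\mu-\mu|^{s/(s-\alpha)}$, or $\varepsilon_0=0$ if $\alpha=s$. For a suitable $C_*$,
$$\|\hat g_K-g-(\hat\mu-\mu)\sigma_0\|\le C_*\max\{\varepsilon_s(K),\varepsilon_0\}.$$
Likewise $\Sigma_\gamma=a_2^+\sigma+O(\varepsilon_\gamma(K))$, so $\|\hat\sigma_K-\sigma_0\|\le C_*\varepsilon_\gamma(K)$.

*Selection.* Let $K^*$ be the largest candidate $K\le c_\kappa\bar k$ with $\varepsilon_s(K)\ge\varepsilon_0$, or $k_0$ if there is none. It passes the selection test, so the selected index is at least $K^*$. Hence
$$\|\hat g-g-(\hat\mu-\mu)\sigma_0\|\le3C_*\max\{\varepsilon_s(K^*),\varepsilon_0\},$$
which gives (4). The argument for $\hat\sigma_0$ is the same, with $\varepsilon_0=0$. The bound for $\hat\theta$ follows because projection is a contraction and $\|x^\top\theta(z)\|\asymp\|\theta\|$. □

### 5.4 Proof of Theorem 3

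By eigenvalue interlacing, $\mathcal N_b$ is nondecreasing in $b$, and hence so is $n_b^*$. Also $cb^d\le n_b^*\le b^{d(2\alpha+1)}$. These bounds give (i), because for $b<\ell/\log^4\ell$ the exponential factor in $\bar n_\ell$ exceeds every power of $\ell$. Part (ii) follows from $\mathcal N_\ell(r)\le nr\int1/f$.

For (iii), fix $a>0$. Call $\ell$ exceptional if $n_b^*<(b/\ell)^an_\ell^*$ for some $b<\ell$, and call such a $b$ a witness. Every other $\ell$ satisfies $\bar n_\ell\ge c_an_\ell^*$.

Let $\ell_1$ be the largest exceptional integer not exceeding $x$, with witness $b_1$. Let $\ell_2$ be the largest exceptional integer not exceeding $b_1$, and continue in this way. The disjoint intervals $(b_j,\ell_j]$ cover the exceptional integers up to $x$. The sum of the reciprocals of those integers is therefore at most
$$\sum_j\log(\ell_j/b_j)\le a^{-1}\sum_j\log(n_{\ell_j}^*/n_{b_j}^*)\le C(1+\log x)/a .$$
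Take $a=C/\kappa$. □

### 5.5 Proof of Corollary 1

(a) Lemma 1(a) gives $\mathcal N_b(r)\le Cbr^{1/(2\rho)}$.

For the reverse bound, take a smooth bump of length $b_0$ and modulate it to a frequency $\omega_j$ with $\rho_j=\rho$. Its Fourier transform is $O(b_0(1+b_0|\omega-\omega_j|)^{-N})$ for every $N$. Its Rayleigh quotient for $\Gamma_{b_0}$ is therefore $O(b_0^{-2\rho})$. For $r\le1$, this gives $\mathcal N_{b_0}(r)\ge1/2$ for some $b_0\le Cr^{-1/(2\rho)}$.

The diagonal blocks of the inverse of a positive definite matrix dominate the inverses of its diagonal blocks. Thus $\mathcal N_b(r)\ge\lfloor b/b_0\rfloor/2$. Solving (3) gives $k_b^*\asymp b^{\rho/(\rho+\alpha)}$, and both assertions follow.

(b) First let $d=1$. The $j$th smallest eigenvalue of $\Gamma_b$ is of order $(j/b)^2$. The lower bound holds because at most $2\mathcal N_b(r)\le Cb\sqrt r$ eigenvalues are less than or equal to $r$. For the upper bound, use $j$ modulated bumps of length of order $b/j$, separated by four sites so that they are uncorrelated. When $j$ is of order $b$, boundedness of $f$ suffices.

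In dimension $d$, the covariance is the $d$th Kronecker power of this matrix. With $x=b^d\sqrt r$,
$$\mathcal N_b(r)\asymp\sum_{j_1,\dots,j_d\le b}\min\{1,x^2/(j_1\cdots j_d)^2\}.$$
Summation over dyadic blocks shows that this is of order $x\log^{d-1}b$ whenever $b^c\le x\le b^{d-c}$. Solving (3) gives $k_b^*\asymp(b^d\log^{d-1}b)^{1/(1+\alpha)}$, and the result follows. □
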